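# Byzantine Fault-Tolerance in Peer-to-Peer Gradient-Descent: A Sharp Threshold and Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact optimization in a peer-to-peer (P2P) system of $n$ agents, up to $f$ of which are Byzantine faulty. The non-faulty costs are $\mu$-smooth and have $2f$-redundancy, their average is $\lambda$-strongly convex, and the solution lies in $[-\xi,\xi]^d$. Gupta and Vaidya proved that a filtered gradient-descent method converges to the solution if $f/n<\lambda/(\lambda+2\sqrt d\,\mu)$. Their theorem gives no rate, and in every iteration each agent sends $2d$ real numbers to each other agent.

Under the same assumptions on the costs, we give a deterministic algorithm that converges linearly whenever $f/n<\lambda/(\lambda+\mu)$. Every non-faulty agent reaches accuracy $\varepsilon$ after sending and receiving a total of $O(d\log(d\xi/\varepsilon)+f)$ bits. The constant depends only on the gap between $f/n$ and the threshold. We prove two matching lower bounds for deterministic algorithms with a fixed communication schedule. This many bits are necessary, and at or above the threshold no finite number of bits suffices, provided $d\ge2$ and $n\ge 2f+2$.

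## 1 Introduction

In P2P distributed optimization, each of $n$ agents holds a cost function $Q_i:\mathbb R^d\to\mathbb R$. Without the help of a server, the agents look for a minimum point of $\sum_iQ_i$. Communication is often the scarce resource. Even without faults, an agent that knows nothing about the solution must receive on the order of $d\log(d\xi/\varepsilon)$ bits to locate it in $[-\xi,\xi]^d$ to accuracy $\varepsilon$ [14]. We ask how many faulty agents can be tolerated, and how much they add to this cost.

### 1.1 Byzantine fault-tolerance

Following Su and Vaidya [4], we allow up to $f\ge1$ agents to be Byzantine. These agents know all the costs, may collude, and may send anything. Let $\mathcal H$ be the unknown set of non-faulty agents, so $|\mathcal H|\ge n-f$.

**Definition 1 ($f$-resilience).** An algorithm is *$f$-resilient* if, whatever the faulty agents do, the estimates of all non-faulty agents converge to one and the same minimum point of $\sum_{i\in\mathcal H}Q_i$.

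**Definition 2 ($2f$-redundancy).** The non-faulty agents have *$2f$-redundancy* if $\arg\min\sum_{i\in S}Q_i=\arg\min\sum_{i\in\mathcal H}Q_i$ for every $S\subseteq\mathcal H$ with $|S|\ge n-2f$.

For convex differentiable costs, $2f$-redundancy is necessary for $f$-resilience [2]. The main theorem of Gupta and Vaidya [1] shows that, together with Assumptions 1–3 below, it makes a P2P gradient-descent method $f$-resilient when

$$\frac fn<\frac{\lambda}{\lambda+2\sqrt d\,\mu}.\tag{1}$$

**System architecture.** As in [1], the network is complete and synchronous, algorithms are deterministic, and no cryptography is used. The agents know $n,f,d,\xi,\lambda,\mu$. An algorithm has a *fixed schedule*: the number of bits on each link in each round is set in advance. Missing bits are read as zeros and extra bits are ignored. An agent's messages and estimates are functions of its own cost and of the bits it has received.

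### 1.2 Summary of our contributions

Define the *fault-tolerance margin*

$$\alpha=\frac{\lambda}{\lambda+\mu}-\frac fn.\tag{2}$$

**Theorem (Informal).** *If $\alpha>0$, there is an $f$-resilient, linearly convergent algorithm that reaches accuracy $\varepsilon$ with $O_\alpha(d\log(d\xi/\varepsilon)+f)$ bits per agent. Apart from degenerate cases, this bound is optimal, and if $\alpha\le0$ then no finite number of bits guarantees any accuracy $\varepsilon<\xi$.*

- **Tolerance.** Condition (1) is replaced by a sharp condition that does not involve the dimension. When $\mu<2\lambda$ it allows $f\ge n/3$, where even approximate Byzantine agreement is impossible [30].
- **Communication.** For a fixed margin, the faults cost a constant factor and an additive $O(f)$ bits per agent. In particular, $d$ and $\log(1/\varepsilon)$ are not multiplied by any function of $n$ or $f$.

As in [1], the individual costs need not be convex. Unlike the method of [1], ours uses the values $\lambda$ and $\mu$. We do not determine the best dependence on $\alpha$. Our constant is polynomial in $1/\alpha$ when $f\le n/4$, and polynomial in $\mu/\lambda$ throughout the range (1). For $f>n/4$, which forces $\mu<3\lambda$, it is doubly exponential in a power of $1/\alpha$.

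### 1.3 Related work

The closest results on exact P2P fault-tolerance are [1] and the work of Gupta, Doan and Vaidya [3]. The latter obtains linear convergence when $f/(n-f)<(\sqrt{1+\lambda/\mu}-1)^2$, a bound smaller than $\lambda^2/(4\mu^2)$. It needs convex costs, projections onto their sets of minimum points, and an all-to-all exchange of real vectors. Liu and Vaidya [5] study solvability on general graphs through set intersection.

With a trusted server, dimension-free tolerance is known [2, 6], as are accelerated [7] and compressed [8] methods. Such methods transfer to a P2P system if every agent acts as its own server, but each agent then handles $n$ gradients per iteration. At that price, clipping attains the condition $\alpha>0$ by a short computation, namely (12) below. Our contribution is to attain it with optimal communication and to show that it cannot be relaxed.

Robust collaborative learning [9] and robust gossip [10, 11] treat heterogeneous costs. They use all-to-all communication or assume few faults in every neighborhood. Randomized peer sampling [12] and secure multiparty aggregation [13] reduce communication, but do not give a deterministic exact guarantee. Without faults, the bit complexity of strongly convex optimization is studied in [14, 15].

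For Byzantine agreement, the classical message lower bound is due to Dolev and Reischuk [16], and communication-efficient convex agreement is studied in [18]. Lewis-Pye [17] separates the cost of informing almost all agents from that of informing all of them. Our algorithm makes the same separation.

We use several known ideas:

- emulation of a process by a committee [19];
- a well-connected core of non-faulty vertices in an expander [20];
- clipped gossip [10];
- quantizers that zoom in and out [21];
- the metric median [22];
- lists of candidates in robust estimation [23];
- spreading a codeword through an expander [24];
- $\ell_1$ decoding [25].

## 2 Proposed Algorithm

The algorithm has two parts. The *iterations* use a bounded-degree graph and bring almost all agents close to the solution. The *read-out* then gives an accurate estimate to every non-faulty agent.

### 2.1 Notations and Definitions

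Let $[n]=\{1,\dots,n\}$ and $\mathcal X=[-\xi,\xi]^d$. We write $P_{\mathcal X}$ for the Euclidean projection onto $\mathcal X$ and $(x)_+=\max\{x,0\}$. Logarithms are to base 2. Assume $\alpha>0$ and set

$$\gamma=\alpha/8,\qquad\beta=c_0\alpha^2,$$

where $c_0>0$ is a sufficiently small absolute constant. Note that $\beta^2/\gamma^2=64c_0\beta$. In error estimates, $O(\cdot)$ hides absolute constants that do not depend on $c_0$.

**Clipping and rounding.** Let $\mathsf{Clip}_a(v)$ be the projection of $v$ onto the ball of radius $a$ about the origin. Obtain $[v]_a$ by rounding each coordinate of $\mathsf{Clip}_a(v)$ toward zero to a multiple of $\beta a/\sqrt d$. Then

$$\|[v]_a\|\le a,\qquad \|[v]_a-u\|\le\|v-u\|+\beta a\quad\text{whenever }\|u\|\le a.\tag{3}$$

The integer multipliers have absolute sum at most $d/\beta$. Written in unary, they take at most $3d/\beta$ bits. A string that does not encode a vector of norm at most $a$ is read as the zero vector.

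**Mixers.** A *$\sigma$-mixer* on $m$ vertices is the normalized adjacency matrix $W$ of a regular multigraph whose nontrivial eigenvalues are at most $\sigma$ in absolute value. Powers of constant-degree expanders give a $\sigma$-mixer of degree $(2/\sigma)^{O(1)}$ for every $m$ [26]. For vectors $u_1,\dots,u_m$ in a Hilbert space, with mean $\bar u$, the eigenvalue bound gives

$$\sum_i\Big\|\sum_jW_{ij}u_j-\bar u\Big\|^2\le\sigma^2\sum_j\|u_j\|^2.\tag{4}$$

Put $W_i(S)=\sum_{j\in S}W_{ij}$. Applying (4) to the indicator of $S$ gives, for $\theta>0$,

$$\#\{i:\ |W_i(S)-|S|/m|\ge\theta\}\le\sigma^2|S|/\theta^2.\tag{5}$$

From now on $W$ is a fixed $\beta$-mixer on $[n]$, and $\Delta$ is its degree.

**Known results.** We also use the following facts, in which $c_1,c_2>0$ are absolute constants.

- **F1** [27]. If fewer than a third of $\Delta$ synchronous processes are faulty, they can agree on a bit deterministically with $\Delta^{O(1)}$ rounds and bits. If all non-faulty inputs are equal, the agreed bit is that input.
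- **F2** [29]. For every $d$ there is a $2d\times d$ matrix $E$ with $\|Ex\|=\|x\|$ and $\|Ex\|_1\ge c_1\sqrt d\,\|x\|$ for all $x$.
- **F3** [28]. For every $k$ there is a binary code with $k$ message bits and length $O(k)$ that corrects a fraction $c_2$ of errors.

**Nodes.** The iterations are executed by $n$ *nodes*. Node $j$ obtains gradients from agent $j$.

*Case I: $f\le n/4$.* Node $j$ is emulated by $\Delta$ *seats*, held by the $W$-neighbors of agent $j$, counted with multiplicity. To pass a bit from node $j$ to node $i$, every seat of $j$ sends it to every seat of $i$. Each seat of $i$ takes the majority, and these seats then run F1. They also run F1 on each bit supplied by agent $i$. All agreed bits are forwarded to agent $i$, which takes majorities and keeps a copy of the node's state.

*Case II: $f>n/4$.* Node $j$ is agent $j$ itself.

### 2.2 Steps in each iteration $t$

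**Assumption 1 (Existence).** Some minimum point $x^*$ of $\sum_{i\in\mathcal H}Q_i$ over $\mathbb R^d$ lies in $\mathcal X$.

Iteration $t=0,1,\dots$ uses the scales

$$R=4\xi\sqrt d\,2^{-t},\qquad r=2^{16}R,\qquad\rho=\alpha R/104,\qquad r_s=(1-\alpha/2)^sr.$$

Let $K$ be the least integer with $r_K\le\rho/2$. It does not depend on $t$, and $K=O(\alpha^{-1}\log(2/\alpha))$.

Node $i$ keeps a *center* $o_i\in\mathcal X$ and a *width* $w_i\ge R$. Initially $o_i=0$ and $w_i=4\xi\sqrt d$. Its neighbors keep copies of both, and it transmits points as rounded offsets from $o_i$. Define

$$T_i(y)=P_{\mathcal X}\big(o_i+[y-o_i]_{2r}\big).$$

By (3),

$$\|T_i(y)-o_i\|\le2r,\qquad\|T_i(y)-P_{\mathcal X}(u)\|\le\|y-u\|+2\beta r\quad\text{whenever }\|u-o_i\|\le2r.\tag{6}$$

For $A\subseteq[n]$, the following procedure listens only to the nodes in $A$.

> **Descent$(A)$.** Put $m_i^0=o_i$. For $s=0,\dots,K$, node $i$ computes
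> $$y_i^s=T_i\Big(o_i+\frac1{W_i(A)}\sum_{j\in A}W_{ij}\,\mathsf{Clip}_{5r}(m_j^s-o_i)\Big),$$
> with $y_i^s=o_i$ if $W_i(A)=0$. If $s<K$, it obtains $g_i^s=[\nabla Q_i(y_i^s)/\mu]_{r_s}$ from agent $i$ and sends its neighbors
> $$m_i^{s+1}=o_i+[y_i^s-g_i^s-o_i]_{3r}.$$

An iteration has four steps. Ties are broken by a fixed rule.

**Step S1 (descent).** In Case I, the nodes run Descent$([n])$.

In Case II, they run Descent$(A)$ for all sets $A$ at once, as follows. Let $\Gamma_s(j)$ be the ball of radius $s$ about $j$ in the graph of $W$. The message $m_j^s$ depends on $A$ only through $A\cap\Gamma_s(j)$, so node $j$ sends a table with one entry for each subset of $\Gamma_s(j)$. For each $A\subseteq\Gamma_{s+1}(i)$, node $i$ computes $y_i^s$ from the entries $A\cap\Gamma_s(j)$ of its neighbors $j\in A$. It ends with a list of at most $L=2^{(\Delta+1)^{K+1}}$ candidates $y_i^K$.

**Step S2 (selection).** In Case I, put $v_i=y_i^K$.

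In Case II, let $b=\alpha/(4L)$ and let $W'$ be a $b^3$-mixer on $[n]$. Node $j$ keeps the set $\Lambda_j$ of its candidates $p$ with $\|\nabla Q_j(p)\|\le\mu\rho$, and sends $\Lambda_j$ to its $W'$-neighbors. A neighbor *supports* a point $q$ if the list it sent has a point within $2\rho$ of $q$. Node $i$ picks a received point $q$ whose supporters have $W'_i$-weight at least $1-f/n-2\gamma$, and puts $v_i=T_i(q)$. If there is no such point, $v_i=o_i$.

**Step S3 (median).** Each node $j$ sends $v_j$ to its $W$-neighbors. Node $i$ considers the balls that are centered at a received point and contain received points of total $W_i$-weight more than $1/2$. It lets $z_i$ be the center of a smallest such ball.

**Step S4 (update).** Node $i$ makes the following move twice.

> If $\|z_i-o_i\|>w_i$, set $w_i\leftarrow2w_i$. Otherwise set $o_i\leftarrow P_{\mathcal X}(o_i+[z_i-o_i]_{w_i})$ and then $w_i\leftarrow\max\{w_i/2,R\}$.

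It reports each move to its neighbors in $W$, and in Case II also in $W'$, using one flag and one rounded vector.

Steps S1 and S2 can fail at a small set of nodes, and this set can change with $t$. Steps S3 and S4 let those nodes catch up, however far behind they are, without longer messages.

### 2.3 Read-out after $t$ iterations

Let $t\ge1$ and $r=2^{18}\xi\sqrt d\,2^{-t}$. Each agent $j$ takes its copy of $o_j$ and rounds the coordinates toward zero to multiples of $r$. Such a grid point of $\mathcal X$ takes $O(dt)$ bits. The read-out does not change the state of the nodes.

**Step R1 (groups).** If $n<16f$, all agents form one group of size $\nu=n$, and this step ends.

Otherwise, let $h$ be the largest integer with $2^h\le n/(8f)$, and let $\nu=\lceil n/2^h\rceil$, so that $8f\le\nu\le16f$. Form $2^h$ groups from consecutive blocks of $\nu$ agents, with indices taken modulo $n$. Every agent lies in one or two groups.

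Put the groups at the leaves of a complete binary tree, and assign distinct groups to the internal vertices too. Each tree vertex has $\nu$ *places*, filled by the members of its group. A leaf place starts with its agent's grid point.

A *transfer* from $a$ places to $a$ or $a/2$ places uses a $\frac18$-mixer on $a$ vertices. Receiving place $i$ takes the coordinate-wise weighted median of the points at the sending places adjacent to $i$. First transfer from each whole level of the tree to the level above, up to the root. Then transfer from each vertex to each of its children, down to the leaves.

**Step R2 (coded exchange within each group).** Put $\tau=2\sqrt d\,r$. A member holding the point $x$ computes the integers

$$\Big\lfloor\frac{(Ex)[k]}{9\tau}+\frac s3\Big\rfloor,\qquad k\in[2d],\quad s\in\{0,1,2\}.\tag{7}$$

Each has $O(t)$ bits. The member encodes them separately, using F3, into blocks of equal length. The resulting string has $M=O(dt)$ positions.

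Make $\lceil\nu/M\rceil$ copies of each position and deal the copies cyclically to the vertices of a $\beta$-mixer on the group. For each copy, all neighbors of its vertex send their bit in that position to the whole group. A receiver takes the weighted majority for each copy, and then the majority over the copies of each position.

The receiver decodes the blocks and lets $\zeta[k]$ be $9\tau$ times the median of the three integers for $k$. Its output is

$$x_i^t\in\arg\min_{x\in\mathcal X}\|Ex-\zeta\|_1.$$

An agent in two groups uses the output from the first.

## 3 Fault-Tolerance Property

The remaining assumptions are also those of [1].

**Assumption 2 (Lipschitz continuous gradients).** For each $i\in\mathcal H$, the function $Q_i$ is differentiable and $\nabla Q_i$ is $\mu$-Lipschitz on $\mathcal X$.

**Assumption 3 (Strongly convex global cost).** The average $Q_{\mathcal H}=|\mathcal H|^{-1}\sum_{i\in\mathcal H}Q_i$ satisfies $\langle x-y,\nabla Q_{\mathcal H}(x)-\nabla Q_{\mathcal H}(y)\rangle\ge\lambda\|x-y\|^2$ for $x,y\in\mathcal X$, where $\lambda>0$.

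An instance is *admissible* if Assumptions 1–3 and $2f$-redundancy hold. Then $\lambda\le\mu$, and so $f/n\le1/2-\alpha$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Consider an admissible instance with $\alpha>0$, and let $x\in\mathcal X$.*

*(a) $\|\nabla Q_j(x)\|\le\mu\|x-x^*\|$ for all $j\in\mathcal H$.*

*(b) $|\mathcal H|\lambda-f\mu\ge\alpha\mu n$.*

*(c) $\|x-\eta\nabla Q_{\mathcal H}(x)-x^*\|\le(1-\eta\lambda)\|x-x^*\|$ for $0\le\eta\le1/\mu$.*

*(d) If at least $|\mathcal H|-f-\alpha n/2$ non-faulty agents $j$ have $\|\nabla Q_j(x)\|\le\mu a$, then $\|x-x^*\|\le2a/\alpha$.*

Call a node *correct* if it executes the steps above as a single non-faulty process would. A correct node $j$ with $j\notin\mathcal H$ may still be handed arbitrary vectors $g_j^s$ of norm at most $r_s$. Put $A^*=[n]$ in Case I and $A^*=\mathcal H$ in Case II.

**Lemma 2.** *There is a set $\mathcal N\subseteq A^*$ of correct nodes, independent of $t$, with $|A^*\setminus\mathcal N|\le\beta n$ and $|\mathcal N|\ge(1/2+4\gamma)n$. Messages between nodes of $\mathcal N$ arrive unchanged. For $j\in\mathcal N\cap\mathcal H$, agent $j$ knows the state of node $j$, and the node receives the prescribed gradients.*

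**Theorem 1.** *There are an absolute constant $C_0$ and a constant $C=C(\alpha)$ such that the following holds for every admissible instance with $\alpha>0$.*

*(i) For every $t\ge1$ and every $i\in\mathcal H$,*

$$\|x_i^t-x^*\|\le C_0\,d^{3/2}\xi\,2^{-t}.$$

*(ii) An iteration takes at most $C$ rounds. In it, each non-faulty agent evaluates at most $C$ gradients and sends and receives at most $Cd$ bits. The read-out after $t$ iterations takes $O(\log n)$ rounds and at most $C(dt+f)$ bits per non-faulty agent.*

*One can take $C\le\alpha^{-O(1)}$ if $f\le n/4$, and $C\le\exp(\exp(\alpha^{-O(1)}))$ in general.*

Under (1) we have $\alpha\ge\lambda/(6\mu)$. If also $f>n/4$, then $\mu<3\lambda$ and $\alpha\ge1/18$. Thus $C$ is polynomial in $\mu/\lambda$ wherever the theorem of [1] applies.

**Corollary 1.** *Perform read-outs at $t=2^k\lceil f/d\rceil$ for $k=0,1,\dots$, and let each agent's estimate be its latest output. This algorithm is $f$-resilient. For every $\varepsilon\le\xi/2$, all non-faulty estimates stay within $\varepsilon$ of $x^*$ after $O\big(C\,(d\log(d\xi/\varepsilon)+f)\big)$ bits per agent.*

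*Proof.* Let $t$ be the first read-out time that is at least $\log(C_0d^{3/2}\xi/\varepsilon)$. Then $dt=O(d\log(d\xi/\varepsilon)+f)$. Every read-out time $t'$ satisfies $f\le dt'$, and these times double. So the total cost up to time $t$ is $O(Cdt)$. By Theorem 1(i), this output and all later ones have error at most $\varepsilon$. ∎

Say that an algorithm *guarantees accuracy $\varepsilon$ in $T$ rounds* if every non-faulty estimate after round $T$ is within $\varepsilon$ of $x^*$, for every admissible instance and every behavior of the faulty agents.

**Theorem 2.** *Let $n\ge2f+2$ and $0<\lambda\le\mu$. The following hold even if all costs are convex quadratics and local computation is unlimited.*

*(i) Suppose that $\lambda\le(1-\frac1{n-f})\mu$ and $\varepsilon\le\xi/9$. If an algorithm guarantees accuracy $\varepsilon$ in $T$ rounds, then every agent is scheduled to receive at least $f+\frac d2\log(d\xi/\varepsilon)$ bits in those rounds.*

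*(ii) Suppose that $\alpha\le0$ and $d\ge2$. Then no algorithm guarantees any accuracy $\varepsilon<\xi$ in any finite number of rounds.*

Part (ii) excludes every rate of convergence that is uniform over admissible instances. It does not exclude convergence at a speed that depends on the instance.

## 4 Proof of Theorem 1

The proof rests on four claims, which are proved in Appendices B–E. At the start of an iteration, let

$$U=\{i\in\mathcal N:\ \|o_i-x^*\|\le r\}.$$

**Claim 1.** *If $|A^*\setminus U|\le3\beta n$, then in Descent$(A^*)$ all but $\gamma n$ nodes $i\in A^*$ lie in $U$ and have $\|y_i^K-x^*\|\le\rho$.*

**Claim 2.** *If $|A^*\setminus U|\le3\beta n$, then all but $\gamma n$ nodes $i\in\mathcal N$ have $\|v_i-x^*\|\le R/3$.*

For $i\in\mathcal N$, we measure how far node $i$ has fallen behind at the start of iteration $t$ by

$$D_i^t=\log\frac{\max\{w_i,\ 16\|o_i-x^*\|^2/w_i\}}R.$$

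The maximum is at least the geometric mean of its two terms, so

$$\|o_i-x^*\|\le2^{D_i^t-2}R.\tag{8}$$

Also let $\ell_i^t=\log\max\{1,\|z_i-x^*\|/R\}$, where $z_i$ is the point computed in iteration $t$.

**Claim 3.** *For $i\in\mathcal N$, we have $D_i^{t+1}\le D_i^t+13$ and $D_i^{t+1}\le\max\{D_i^t-1,\ 2\ell_i^t+17\}$.*

**Claim 4.** *Suppose that all but $3\beta n$ non-faulty agents start a read-out with a center within $r$ of $x^*$. Then every non-faulty output is within $144\,dr/c_1$ of $x^*$. The read-out takes $O(\log n)$ rounds and $O(\Delta(dt+f))$ bits per agent.*

**A core of correct nodes.** Start with $\mathcal G=\mathcal N$. As long as some $i\in\mathcal G$ has $W_i(\mathcal G)<1/2+2\gamma$, delete it.

At most $\beta n$ nodes are deleted. Otherwise, let $S$ be the set that remains just before deletion number $\lfloor\beta n\rfloor+1$. Then $|S|\ge(1/2+3\gamma)n$, while each of the first $\lfloor\beta n\rfloor+1$ deleted nodes has $W_i(S)<1/2+2\gamma$. By (5) there are at most $\beta^2n/\gamma^2\le\beta n$ such nodes, a contradiction. Hence the final set satisfies

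$$|\mathcal N\setminus\mathcal G|\le\beta n,\qquad W_i(\mathcal G)\ge1/2+2\gamma\quad\text{for all }i\in\mathcal G.\tag{9}$$

**The invariant.** We prove by induction on $t$ that

$$\sum_{i\in\mathcal G}(D_i^t-k)_+\le\frac{\beta n}k\qquad\text{for all real }k\ge17.\tag{10}$$

Since $\|x^*\|\le\xi\sqrt d$, we have $D_i^0=0$, so (10) holds for $t=0$.

Assume (10) for $t$. Taking $k=17$ shows that at most $\beta n$ nodes of $\mathcal G$ have $D_i^t>18$. By (8), the other nodes of $\mathcal G$ lie in $U$. With Lemma 2 and (9), this gives

$$|A^*\setminus U|\le3\beta n.\tag{11}$$

For $x\ge0$, let

$$S_x=\{j\in\mathcal G:\ \|v_j-x^*\|>2^xR/3\}.$$

Claim 2 gives $|S_x|\le\gamma n$. By (6) and (8),

$$\|v_j-x^*\|\le(2^{17}+2^{D_j^t-2})R.$$

So if $x\ge34$, every $j\in S_x$ has $D_j^t>x$. Taking $k=x/2$ in (10) then gives $|S_x|\le4\beta n/x^2$. Together these bounds show that $|S_x|=O(n/(1+x)^2)$ for all $x\ge0$.

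Suppose that $i\in\mathcal G$ has $W_i(S_x)<2\gamma$. By (9), more than half of the weight it receives in Step S3 lies within $a=2^xR/3$ of $x^*$. The ball chosen in that step therefore has radius at most $2a$ and contains one of these points. Thus $\|z_i-x^*\|\le3a$, which means $\ell_i^t\le x$. Since $|S_x|\le\gamma n$, inequality (5) gives

$$\#\{i\in\mathcal G:\ell_i^t>x\}\le\frac{\beta^2}{\gamma^2}|S_x|=O\Big(\frac{c_0\beta n}{(1+x)^2}\Big).$$

For $k\ge17$, take $x=(k-17)/2$, so that $1+x\ge k/17$. If $c_0$ is small enough, the last count is at most $\beta n/(14k(k+1))$.

By Claim 3,

$$(D_i^{t+1}-k)_+\le(D_i^t-k-1)_++14\cdot\mathbf 1\{2\ell_i^t+17>k\}.$$

Sum this over $\mathcal G$ and apply (10) with $k+1$ in place of $k$:

$$\sum_{i\in\mathcal G}(D_i^{t+1}-k)_+\le\frac{\beta n}{k+1}+\frac{\beta n}{k(k+1)}=\frac{\beta n}k.$$

This completes the induction.

**Accuracy.** Inequality (11) now holds for every $t$. Since $\mathcal H\subseteq A^*$, all but $3\beta n$ non-faulty agents know a center within $r=2^{18}\xi\sqrt d\,2^{-t}$ of $x^*$. Claim 4 gives part (i).

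**Cost.** In Case I, the nodes use $K+O(1)$ rounds per iteration, with $O(\Delta d/\beta)$ bits per node in each round. Each agent evaluates $K$ gradients and holds $\Delta$ seats. By F1, emulation multiplies the rounds and bits by $\Delta^{O(1)}$. The quantities $K$, $\Delta$ and $1/\beta$ are all $\alpha^{-O(1)}$.

In Case II there is no emulation. Tables and lists have at most $L$ entries, and $W'$ has degree $(L/\alpha)^{O(1)}$, where $L\le\exp(\exp(\alpha^{-O(1)}))$.

Padding all messages to their maximum length fixes the schedule. With Claim 4, this proves part (ii). ∎

## 5 Proof of Theorem 2

**Part (i).** We combine the volume argument of [14] with $f$ uninformative senders. Fix an agent $i$. Make faulty the $f$ other agents that are scheduled to send it the most bits, and let them send only zeros.

Let $Q_i=0$, and give every other non-faulty agent the cost $\frac\mu2\|x-a\|^2$, where $a\in\mathcal X$. Since $n-2f\ge2$, these costs have $2f$-redundancy. Their average is $(1-\frac1{n-f})\mu$-strongly convex. So the instance is admissible, with $x^*=a$.

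Let $B$ be the number of bits that $i$ receives from non-faulty agents. As $a$ varies, agent $i$ has at most $2^B$ possible outputs, and the balls of radius $\varepsilon$ about them must cover $\mathcal X$. The unit ball has volume at most $(2\pi e/d)^{d/2}\le(6/\sqrt d)^d$. Hence

$$2^B\ge\Big(\frac{\xi\sqrt d}{3\varepsilon}\Big)^d\ge\Big(\frac{d\xi}\varepsilon\Big)^{d/2}.$$

In particular $B>0$, so each of the $f$ heaviest senders is scheduled to send at least one bit. The total is at least $f+B$.

**Part (ii).** Suppose that an algorithm guarantees accuracy $\varepsilon<\xi$ in $T$ rounds. Its *transcript*, the record of all bits on all links, takes at most $Z<\infty$ values.

Split the agents into sets $V_1,V_2$ of size $f$ and non-empty sets $M_1,M_2$ of total size $n-2f$. Let $I\subseteq[-\xi,\xi]$ have $2Z+1$ elements. For $p,q\in I$, put

$$a_p=(-\xi,p,0,\dots,0),\qquad b_q=(\xi,q,0,\dots,0),$$

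and let $\mathcal L_{pq}$ be the line through these two points. Say that an agent *holds* a set $Y$ if its cost is $\frac\mu2\operatorname{dist}(x,Y)^2$.

Color the cell $(p,q)$ by the transcript obtained when all agents follow the algorithm, $V_1$ holds $a_p$, $V_2$ holds $b_q$, and $M_1\cup M_2$ holds $\mathcal L_{pq}$. Some color class has more than $2|I|$ cells. At most $|I|$ of them are alone in their row within the class, and at most $|I|$ are alone in their column. So the class contains cells $(p,q)$, $(p,q')$ and $(p',q)$ with $p'\ne p$ and $q'\ne q$.

By induction on the rounds, the same transcript arises whenever each agent has the cost it had in one of these three runs. In particular, it arises in both of the following executions, in which the faulty agents follow the algorithm.

| | $V_1$ | $V_2$ | $M_1$ | $M_2$ | Faulty set |
|---|---|---|---|---|---|
| First | $a_p$ | $b_q$ | $\mathcal L_{pq}$ | $\mathcal L_{pq'}$ | $V_2$ |
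| Second | $a_p$ | $b_q$ | $\mathcal L_{pq}$ | $\mathcal L_{p'q}$ | $V_1$ |

In the first execution, a set of at least $n-2f$ non-faulty agents either meets $V_1$ or equals $M_1\cup M_2$. Either way, its total cost vanishes exactly at $a_p$, so $2f$-redundancy holds. The average non-faulty cost is strongly convex with parameter at least $f\mu/(n-f)$, and this is at least $\lambda$ because $\alpha\le0$. Thus the first instance is admissible with $x^*=a_p$. Symmetrically, the second is admissible with $x^*=b_q$.

An agent in $M_1$ is non-faulty in both executions and has the same output in both. Since $\|a_p-b_q\|\ge2\xi$, its error is at least $\xi$ in one of them, a contradiction. ∎

## 6 Summary

Under the assumptions of Gupta and Vaidya, deterministic P2P optimization is $f$-resilient and converges linearly whenever $f/n<\lambda/(\lambda+\mu)$. For a fixed margin, and outside the degenerate cases excluded in Theorem 2, its communication cost is $\Theta(d\log(d\xi/\varepsilon)+f)$ bits per agent. At or above the threshold the cost is infinite. The best dependence on the margin remains open, especially for $f\ge n/3$.

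## A Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Since $f\ge1$, there is a set $S\subseteq\mathcal H\setminus\{j\}$ of size $n-2f$. By $2f$-redundancy, $x^*$ minimizes the total cost of $S$ and that of $S\cup\{j\}$. Subtracting the two gradients gives $\nabla Q_j(x^*)=0$. Now apply Assumption 2.

(b) We have $|\mathcal H|\lambda-f\mu\ge n\lambda-f(\lambda+\mu)=\alpha(\lambda+\mu)n$.

(c) Convolve $Q_{\mathcal H}$ with a smooth probability density of small support. On a slightly smaller cube, the Hessian of the result has eigenvalues in $[\lambda,\mu]$, so its gradient step is $(1-\eta\lambda)$-Lipschitz there. Shrinking the support and using continuity shows that $x\mapsto x-\eta\nabla Q_{\mathcal H}(x)$ is $(1-\eta\lambda)$-Lipschitz on $\mathcal X$. This map fixes $x^*$.

(d) By Assumption 3 and part (a),

$$|\mathcal H|\lambda\|x-x^*\|\le\Big\|\sum_{j\in\mathcal H}\nabla Q_j(x)\Big\|\le n\mu a+(f+\alpha n/2)\,\mu\|x-x^*\|.$$

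Rearrange and use (b). ∎

*Proof of Lemma 2.* In Case II take $\mathcal N=\mathcal H$, whose size is at least $(1/2+\alpha)n$.

In Case I let $\mathcal N=\{j:W_j([n]\setminus\mathcal H)<1/3\}$. By (5) with $\theta=1/12$, at most $36\beta^2n\le\beta n$ nodes lie outside $\mathcal N$. Hence $|\mathcal N|\ge3n/4\ge(1/2+4\gamma)n$.

For $j\in\mathcal N$, F1 makes the non-faulty seats agree on every incoming bit. They therefore hold the same state and send the same bits. Since they form a majority, these bits are recovered by agent $j$, if it is non-faulty, and by all non-faulty seats of a receiving node. If that node is in $\mathcal N$, F1 preserves them. It also preserves the bits supplied by a non-faulty agent. ∎

## B Appendix: Proof of Claim 1

Write $A=A^*$. Then $\mathcal H\cup U\subseteq A$, $|A|\ge n/2$ and $|U|\ge n/4$. Let $\bar m^s$ be the mean of $m_j^s$ over $j\in U$. We show by induction that $\|\bar m^s-x^*\|\le r_s$ for $s\le K$. For $s=0$ this follows from the definition of $U$.

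Assume the bound for $s$, and let $p=P_{\mathcal X}(\bar m^s)$. Then $\|p-x^*\|\le r_s$.

**The nodes nearly agree on $p$.** Put $u_j=m_j^s-\bar m^s$ for $j\in U$, and $u_j=0$ otherwise. These vectors have mean zero and norm at most $5r$.

Fix $i\in U$, and note that $\|\bar m^s-o_i\|\le2r$. Messages from $U$ are within $5r$ of $o_i$, so they are not clipped. Every other message is, after clipping, within $7r$ of $\bar m^s$. Thus, if $W_i(A)\ge1/4$, inequality (6) gives

$$\|y_i^s-p\|\le4\Big\|\sum_jW_{ij}u_j\Big\|+28r\,W_i(A\setminus U)+2\beta r.$$

By (4) and the Cauchy–Schwarz inequality, the first terms sum over $i$ to at most $20\beta rn$. Since $W$ is doubly stochastic, the second terms sum to at most $84\beta rn$. By (5), at most $16\beta^2n$ nodes of $U$ have $W_i(A)<1/4$, and each of them has $\|y_i^s-p\|\le4r$. Therefore

$$\sum_{i\in U}\|y_i^s-p\|=O(\beta rn).\tag{$*$}$$

**The mean takes a gradient step.** Let $s<K$. For $j\in\mathcal H$, Lemma 1(a) gives $\|\nabla Q_j(p)/\mu\|\le r_s$. So for $j\in U\cap\mathcal H$, inequality (3) and Assumption 2 give

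$$\|g_j^s-\nabla Q_j(p)/\mu\|\le\|y_j^s-p\|+\beta r.$$

Also $\|m_j^{s+1}-(y_j^s-g_j^s)\|\le3\beta r$ for all $j\in U$.

Average over $U$ and use $(*)$. Then replace the factor $1/|U|$ by $1/|A|$ in the gradient terms, and add the missing terms for $\mathcal H\setminus U$. Each of these changes costs $O(\beta r)$, because $|A\setminus U|\le3\beta n$ and every term has norm at most $r$. We obtain

$$\Big\|\bar m^{s+1}-\Big(p-\frac{|\mathcal H|}{|A|\mu}\nabla Q_{\mathcal H}(p)-\frac1{|A|}\sum_{j\in U\setminus\mathcal H}g_j^s\Big)\Big\|=O(\beta r).$$

The last sum has at most $f$ terms, each of norm at most $r_s$. By Lemma 1(b) and (c),

$$\|\bar m^{s+1}-x^*\|\le\Big(1-\frac{|\mathcal H|\lambda-f\mu}{|A|\mu}\Big)r_s+O(\beta r)\le(1-\alpha)r_s+O(\beta r).\tag{12}$$

For $s<K$ we have $r_s>\rho/2=\alpha r/(208\cdot2^{16})$. Since $\beta=c_0\alpha^2$, the error term is at most $\alpha r_s/2$ when $c_0$ is small. This completes the induction.

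For $s=K$ we have $\|p-x^*\|\le\rho/2$. By $(*)$, the number of $i\in U$ with $\|y_i^K-p\|>\rho/2$ is $O(\beta rn/\rho)=O(c_0\alpha n)$. Together with $A\setminus U$, this is at most $\gamma n$ nodes. ∎

## C Appendix: Proof of Claim 2

In Case I the claim follows from Claim 1, since $\rho\le R/3$.

Consider Case II. By induction on $s$, the entry $\mathcal H\cap\Gamma_s(j)$ in the table of a non-faulty node $j$ is its message in Descent$(\mathcal H)$. So its list contains its output from that procedure. Let

$$J=\{j\in\mathcal H:\ \Lambda_j\text{ has a point within }\rho\text{ of }x^*\}.$$

By Lemma 1(a), a candidate this close to $x^*$ passes the gradient test. Claim 1 therefore gives $|J|\ge n-f-\gamma n$.

We must rule out that many nodes each accept a different false point. To do so, we cover the points that most nodes could accept by a number of balls that depends only on $\alpha$.

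**Popular points.** Call $q\in\mathcal X$ *popular* if at least $\alpha bn/4$ pairs $(j,p)$, with $j\in\mathcal H$ and $p\in\Lambda_j$, satisfy $\|p-q\|\le4\rho$. Let $\mathcal Z$ be a maximal set of popular points with pairwise distances greater than $8\rho$. There are at most $Ln$ pairs, so $|\mathcal Z|\le4L/(\alpha b)=b^{-2}$. For $z\in\mathcal Z$, put

$$J_z=\{j\in\mathcal H:\ \|\nabla Q_j(z)\|\le11\mu\rho\}.$$

The Gaussian kernel is positive semidefinite. Hence there are unit vectors $\phi(p)$ in a Hilbert space with

$$\langle\phi(p),\phi(q)\rangle=b^{\|p-q\|^2/(4\rho^2)}.$$

Let $\Phi_j=\sum_{p\in\Lambda_j}\phi(p)$ for $j\in\mathcal H$, and $\Phi_j=0$ otherwise. Let $\bar\Phi$ be the mean of these $n$ vectors.

**Typical nodes.** Call node $i$ *typical* if both of the following hold:

- $|W_i'(S)-|S|/n|<\gamma$ for $S=\mathcal H$, for $S=J$, and for every $S=J_z$;
- $\|\sum_jW'_{ij}\Phi_j-\bar\Phi\|\le\alpha b/2$.

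By (4), (5) and $b\le\gamma\le1/16$, the fraction of nodes that are not typical is at most

$$b^6\Big(\frac{2+b^{-2}}{\gamma^2}+\frac{4L^2}{\alpha^2b^2}\Big)\le3b^2\le\gamma/2.$$

Let $i\in U$ be typical. Then $W_i'(J)\ge1-f/n-2\gamma$, and every neighbor in $J$ supports every point within $\rho$ of $x^*$. So node $i$ picks some point $q\in\mathcal X$.

The non-faulty supporters of $q$ have weight at least

$$\frac{|\mathcal H|-f}n-3\gamma\ge\alpha.\tag{13}$$

Each of them has $\langle\Phi_j,\phi(q)\rangle\ge b$, and all other such inner products are nonnegative. As $i$ is typical, it follows that $\langle\bar\Phi,\phi(q)\rangle\ge\alpha b/2$.

The pairs $(j,p)$ with $\|p-q\|>4\rho$ contribute at most $Lb^4\le\alpha b/4$ to this inner product in total. Every other pair contributes at most $1/n$. Hence $q$ is popular, and it lies within $8\rho$ of some $z\in\mathcal Z$.

A non-faulty supporter $j$ of $q$ has a point of $\Lambda_j$ within $10\rho$ of $z$. By the gradient test and Assumption 2, $j\in J_z$. From (13) and typicality,

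$$|J_z|\ge|\mathcal H|-f-4\gamma n=|\mathcal H|-f-\alpha n/2.$$

Lemma 1(d) gives $\|z-x^*\|\le22\rho/\alpha$. Since $\alpha\le1/2$, we get $\|q-x^*\|\le26\rho/\alpha=R/4$. By (6),

$$\|v_i-x^*\|\le R/4+2\beta r\le R/3.$$

The nodes of $\mathcal N$ that are outside $U$ or not typical number at most $3\beta n+\gamma n/2\le\gamma n$. ∎

## D Appendix: Proof of Claim 3

Drop the index $i$ and consider one move. Put

$$e=\|o-x^*\|,\qquad a=\|z-x^*\|,\qquad\Psi=\max\{w,16e^2/w\},\qquad B=4^\ell R.$$

Since $w\ge R$, we have $B\ge\max\{R,a,a^2/w\}$. Primes denote values after the move. We show that $\Psi'\le64\Psi$ always, and that $\Psi'\le\Psi/2$ if $\Psi\ge2^{10}B$.

**Suppose $\|z-o\|>w$.** Then $\Psi'=\max\{2w,8e^2/w\}\le2\Psi$. If $\Psi\ge4w$, this is at most $\Psi/2$. If $\Psi<4w$, then $e<w/2$. In that case $a>w/2>\Psi/8$, so $\Psi<8B$.

**Suppose $\|z-o\|\le w$.** Then $w/2\le w'\le w$, and (3) gives $e'\le\min\{e+w,\ a+\beta w\}$. Using $e^2/w\le\Psi/16$, $e\le\Psi/4$ and $w\le\Psi$, we get

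$$\Psi'\le32(e+w)^2/w\le50\Psi.$$

Also $e\le w+a$, so $\Psi\le32w+32B$. If $\Psi\ge2^{10}B$, it follows that $w\ge31B$. Then $w'=w/2$ and $e'\le w/31+\beta w\le w/8$. Hence $\Psi'=w/2\le\Psi/2$.

In terms of $D=\log(\Psi/R)$, one move thus gives both $D'\le D+6$ and $D'\le\max\{D-1,\,2\ell+16\}$. An iteration makes two moves and then halves $R$, which adds 1 to $D$. The claim follows. ∎

## E Appendix: Proof of Claim 4

Call a place or a group member *good* if its agent is non-faulty and its point is within $2r$ of $x^*$ in every coordinate.

**Step R1.** We show that every group ends with at least a fraction $1/2+\gamma$ of good members. With one group, the fraction is at least $1/2+\alpha-3\beta$, which suffices.

Otherwise at most $1/8$ of each group is faulty. At most $6\beta n$ leaf places are non-faulty but not good. So at least $3/4$ of all leaf places are good at the start.

Suppose that at least $3/4$ of the $a$ sending places in a transfer are good. By (5), at most $a/16$ receiving places give weight $1/2$ or more to senders that are not good. This is at most $1/8$ of the receivers. Every other non-faulty receiver becomes good, because each of its medians lies in the range of the good values. So at least $3/4$ of the receivers are good.

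By induction, this holds for every level on the way up and for every vertex on the way down.

**Step R2.** Good members hold points within $\tau$ of $x^*$. Their values $(Ex)[k]$ therefore lie in an interval of length $2\tau$ centered at $(Ex^*)[k]$.

The three functions in (7) jump at the multiples of $3\tau$, and each such multiple is a jump for exactly one shift $s$. Thus, for each $k$, there are at least two shifts for which all good members compute the same integer. That integer, multiplied by $9\tau$, is within $9\tau$ of $(Ex^*)[k]$.

By (5), at most $\beta^2\nu/\gamma^2$ vertices of the group's mixer lack a strict majority of good neighbors. There are at least $\nu$ copies, so no vertex receives more than twice the average number. Call a position *spoiled* if at least half of its copies went to vertices without a good majority. At most a fraction $4\beta^2/\gamma^2$ of the positions are spoiled. At any other position where all good members agree, every non-faulty receiver obtains their bit.

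Let $S\subseteq[2d]$ be the set of $k$ for which one of the three blocks has more than a fraction $c_2$ of spoiled positions. For small $c_0$,

$$|S|\le\frac{24\beta^2}{c_2\gamma^2}\,d\le\frac{c_1^2d}{16}.$$

For $k\notin S$, two of the three blocks decode to the common integer. So $e=\zeta-Ex^*$ satisfies $|e[k]|\le9\tau$ for all $k\notin S$.

Put $u=x_i^t-x^*$. The choice of $x_i^t$ gives $\|Eu-e\|_1\le\|e\|_1$. Splitting both sides over $S$ and its complement gives

$$\|(Eu)_{S^c}\|_1\le\|(Eu)_S\|_1+2\|e_{S^c}\|_1.$$

By F2 and the Cauchy–Schwarz inequality,

$$c_1\sqrt d\,\|u\|\le\|Eu\|_1\le2\sqrt{|S|}\,\|u\|+36d\tau\le\tfrac12c_1\sqrt d\,\|u\|+36d\tau.$$

Therefore $\|u\|\le72\sqrt d\,\tau/c_1=144\,dr/c_1$.

**Cost.** Step R1 takes $O(\log n)$ rounds. Each agent fills at most four places, and each place sends and receives $O(1)$ points of $O(dt)$ bits. Step R2 takes one round. There are at most $M+\nu$ copies, dealt evenly, so each member sends and receives $O(\Delta(M+\nu))$ bits. Since $M=O(dt)$ and $\nu\le16f$, this is $O(\Delta(dt+f))$. ∎
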